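\documentclass[reqno]{amsart}
\usepackage{natbib,amssymb,hyperref}
\renewcommand{\cite}{\citet}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title[Quenched large deviations for greedy exploration]{Quenched versus Annealed Large Deviations for Greedy Exploration over Erd\H{o}s-R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Quenched Large Deviations, Greedy Exploration Algorithms, Erd\H{o}s-R\'enyi Graphs, Local Convergence, Disagreement Percolation}

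\begin{abstract}
The known large deviation principle for the greedy exploration of $G(N,c/N)$ is annealed: it averages over the graph. We fix a typical graph and randomize only the algorithm. For every $c>0$, we prove that each trajectory of finite annealed cost, except the fluid limit, becomes strictly more expensive, and we bound the excess explicitly. For the size of the independent set, we prove that the exact quenched rate exists in a neighborhood, depending on $c$, of the typical value. There it is the same for all graph sequences with the local limit of $G(N,c/N)$. We compute its curvature at the typical value as an explicit series; the ratio to the annealed curvature is larger than one and is asymptotic to $9/(2c)$ as $c\to0$. A bipartite example shows that, for large $c$, a rate common to all these sequences cannot extend more than $160c^{-3}$ above the typical value.
\end{abstract}

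\maketitle

\section{Introduction}

Let $G$ be a graph with $N$ vertices, all initially \emph{unexplored}. The greedy exploration algorithm picks an unexplored vertex uniformly at random, makes it \emph{active}, and makes its unexplored neighbors \emph{blocked}. It goes on until nothing is left to explore. The active vertices then form a maximal independent set, whose size we denote by $T_N^*$.

For the Erd\H{o}s-R\'enyi (ER) graph $G(N,c/N)$, \cite{BGJM} proved a large deviation principle (LDP) for the trajectory of the number of explored vertices, and deduced one for $T_N^*/N$. \cite{Kolesnik} put the second rate in closed form and showed that the bounds of \cite{Pittel} are sharp. \cite{BGJ} treated configuration models. All these results are \emph{annealed}. The graph is revealed during the exploration, so a rare trajectory may be caused by a rare graph.

In the two main uses of the model, however, the graph is drawn only once. In a wireless network, the same interference graph is explored in each time slot. In optimization, the algorithm is restarted on the same instance until it finds a large independent set. What matters in both cases is the \emph{quenched} probability, computed for a fixed typical graph. Markov's inequality shows that the quenched cost is at least the annealed one. We ask how far this bound can be improved.

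On fixed graphs, \cite{KMMS} showed that the law of large numbers is determined by the local limit, under a mild growth condition. Fluctuations were studied by \cite{PS} and \cite{GG} for bounded degrees, and by \cite{Shaikh} for triangle-free graphs. Large deviations were computed on the one-dimensional lattice by \cite{Krapivsky}, and moderate deviations in the continuum by \cite{BESY}. We know of no earlier quenched LDP for supercritical ER graphs, and of no formula for their quenched variance.

In this article, we show that the annealed rate can be improved for every $c>0$ and for every trajectory of finite cost other than the fluid limit. The reason is a rigidity property: the cheapest annealed way to follow such a trajectory always distorts the Poisson degree distribution. In particular, finding a maximum independent set by restarts takes exponentially more runs than the annealed rate suggests.

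Near the typical value of $T_N^*/N$ we obtain the exact quenched rate, so that no further improvement is possible there. Once the graph is fixed, the number of explored vertices is not a Markov chain. Moreover, an arbitrarily small exponential tilt has a large effect around vertices of high degree. We handle this with a density bound that is uniform in the tilt, followed by disagreement percolation in the manner of \cite{vdB} and \cite{DKP}. The curvature of the rate reduces to a sum over all finite trees, which we evaluate with an unrooted version of the operators of \cite{Hoffman}.

Outside this neighborhood we only prove a lower bound for the cost, and we do not settle the transition at $c=e$ conjectured by \cite{BGJM}. We show by an example that, for large $c$, an argument that uses only the local limit cannot go much further.

\bigskip

Section \ref{sec:main} states the results and proves the lower bound and the example. Section \ref{sec:proof} proves the exact asymptotics in four steps.

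\section{Main Results}\label{sec:main}

We first fix the notation and recall the annealed results. Throughout, $c>0$ is fixed and $p=c/N$.

\subsection{Greedy exploration algorithm on a fixed graph}\label{sec:model}

We write $P_G$, $E_G$, $\Var_G$ for the law, mean and variance of the algorithm on a given graph $G$, and $T$ (or $T_N^*$) for the size of its output. The symbols $\PP$, $\EE$ also average over the graph. Almost sure statements about $G_N\sim G(N,c/N)$ hold for any coupling of these graphs.

Let $Z_k$ be the number of active or blocked vertices after $k$ steps, with $Z_k=N$ for $k\ge T$. Let $\zeta_k$ be the number of vertices blocked at step $k$, and $Y^N_t=Z_{[Nt]}/N$ for $t\in[0,1]$. The fluid limit of $Y^N$ and the time at which it reaches $1$ are
\[
\bar z(t)=\min\Big\{1,\frac{1+c}{c}(1-e^{-ct})\Big\},\qquad T^*=\frac{\log(1+c)}{c}.
\]
We use the following three results.

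\smallskip
\noindent\textbf{(A1)} \citep{BGJM} Under $\PP$, $Y^N$ satisfies an LDP in the Skorohod topology with a good rate function $I$. A path with $I(\varphi)<\infty$ is absolutely continuous, starts at $0$, reaches $1$ at a time $t_\varphi\in(0,1]$, and stays there. On $[0,t_\varphi]$ put
\[
\beta=\dot\varphi-1\ge0,\qquad b(t)=\varphi(t)-t,\qquad \lambda=c(1-\varphi).
\]
Then $I(\varphi)=\int_0^{t_\varphi}\big(\beta\log(\beta/\lambda)-\beta+\lambda\big)\,dt$.

\smallskip
\noindent\textbf{(A2)} \citep{BGJM,Kolesnik} For $T^*<s<1$, the exponential decay rate of $\PP(T_N^*\ge sN)$ is $\Phi(s)=\inf\{I(\varphi):t_\varphi\ge s\}$. For $0<s<T^*$, that of $\PP(T_N^*\le sN)$ is $\Phi(s)=\inf\{I(\varphi):t_\varphi\le s\}$. Both are finite, and in the first case
\begin{equation}\label{eq:Phi}
\Phi(s)=\max_{0\le q<1}\Big\{\int_0^s\log\big(1+q(e^{cy}-1)\big)dy+(1-s)\log(1-q)\Big\}.
\end{equation}
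This is Theorem 1 of \cite{Kolesnik} with $q=1-1/a$. The expression is concave in $q$, and its critical point is given by Equation (2) there.

\smallskip
\noindent\textbf{(A3)} \citep{BJS} Under $\PP$, $\sqrt N(T_N^*/N-T^*)$ converges in law to a centered normal variable with variance $\sigma^2=c/(2(1+c)^2)$.

\smallskip
We also use the standard construction by labels. Give the vertices independent uniform labels $U_v\in[0,1]$, scan them in increasing order, and activate a vertex if it has no active neighbor. Let $X_v$ be the indicator that $v$ is active, so that $T=\sum_vX_v$. Paths in graphs are always self-avoiding. The \emph{past} $\DD(v)$ is the set of vertices reached from $v$ by paths with decreasing labels, including $v$. The value of $X_v$ is the same in every induced subgraph containing $\DD(v)$.

Let $d_v$ be the degree of $v$, $B_r(v)$ the induced ball of radius $r$, and $\rho_r(v)$ the $P_G$-probability that a decreasing path of length $r$ starts at $v$. Let $\TT$ be the Galton-Watson tree with root $o$ and Poisson$(c)$ offspring. Both in $\TT$ and in $G(N,c/N)$ rooted at a fixed vertex,
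\begin{equation}\label{eq:basic}
\EE\rho_r(o)\le \frac{c^r}{r!},\qquad \EE|B_r(o)|^k\le A_k^{\,r+1},
\end{equation}
where $A_k$ depends only on $c$ and $k$. The first bound follows by counting paths. The second follows by applying Jensen's inequality to each generation of a dominating branching process. Since $\EE|\DD(o)|^k\le\sum_r\EE[|B_r(o)|^k\rho_r(o)]$, the Cauchy-Schwarz inequality shows that each moment of $|\DD(o)|$ is bounded uniformly in $N$. In particular, the algorithm is well defined on $\TT$. The probability $a(t)$ that its root is active and has label at most $t$ satisfies $a'=e^{-ca}$, so
\begin{equation}\label{eq:a}
a(t)=\frac{\log(1+ct)}{c},\qquad a(1)=T^*.
\end{equation}

A deterministic sequence of graphs $G_N$ with $N$ vertices \emph{converges locally} to $\TT$ if, for each $r$, the rooted ball of radius $r$ around a uniform vertex converges in law to $B_r(o)$. Almost every sequence of ER graphs has this property (see \citealp{BC}).

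\subsection{Quenched large deviations near the typical value}

\begin{theorem}[Exact quenched rate]\label{thm:exact}
For every $c>0$ there are $\eta>0$ and a strictly convex $C^2$ function $J$ on $(T^*-\eta,T^*+\eta)$ with the following property. For every sequence $G_N$ that converges locally to $\TT$, and hence for almost every sequence of ER graphs,
\begin{align*}
\lim_N\frac1N\log P_{G_N}(T_N^*\ge sN)&=-J(s)\qquad\text{if } T^*<s<T^*+\eta,\\
\lim_N\frac1N\log P_{G_N}(T_N^*\le sN)&=-J(s)\qquad\text{if } T^*-\eta<s<T^*.
\end{align*}
Moreover, $J(T^*+x)=x^2/(2\sigma_q^2)+O(|x|^3)$, where $0<\sigma_q^2<\sigma^2$ and
\begin{equation}\label{eq:sigma}
\sigma_q^2=\frac1{(1+c)^2}\left[\frac c2-\sum_{m\ge1}c^m\prod_{j=1}^m\Big(1+\frac{j(j+1)}2\Big)\Big(\int_0^1\frac{a(t)^m}{m!}\,dt\Big)^2\right].
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:proof}. It identifies $J$ as the Legendre transform of the function \eqref{eq:Lambda}, which is defined in terms of $\TT$ alone.

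\begin{remark}[Size of the improvement]
The $m$-th term of the series is at most $Cm(\log^2(1+c)/(2c))^m\le Cm2^{-m}$ for an absolute constant $C$. Expanding the first two terms gives
\[
\frac{\sigma^2}{\sigma_q^2}\sim\frac{9}{2c}\quad(c\to0),\qquad
\frac{\sigma^2}{\sigma_q^2}-1\sim\frac{4\log^2c}{c^2}\quad(c\to\infty).
\]
Numerically, the ratio is about $4.5$ at $c=1$ and $2.05$ at $c=e$. The value $\sigma_q^2\sim c^2/9$ for small $c$ has a direct explanation: about $c^2N/2$ components are paths with three vertices, and each has variance $2/9$.
\end{remark}

\subsection{A lower bound for the cost of every trajectory}

For $I(\varphi)<\infty$ and $w\in[0,1]$, define
\begin{gather*}
g_\varphi(w)=\int_0^{t_\varphi}e^{-w(\beta(t)+cb(t))}dt+(1-w)\int_0^{t_\varphi}\beta(t)e^{-wc(1-t)}dt,\\
\Delta(\varphi)=\max_{0\le w\le1}\big|g_\varphi(w)-e^{-cw}\big|\in[0,1].
\end{gather*}
Intuitively, $g_\varphi(w)$ is the average of $(1-w)^{d_v}$ in a graph conditioned, under $\PP$, to produce $\varphi$. The two integrals come from the active and the blocked vertices. Thus $\Delta(\varphi)$ measures how far the degrees of that graph are from Poisson.

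\begin{theorem}[Strict lower bound]\label{thm:gap}
Let $c>0$ and $G_N\sim G(N,c/N)$.
\begin{enumerate}
\item If $I(\varphi)<\infty$ and $\varphi\ne\bar z$, then $\Delta(\varphi)>0$ and, almost surely,
\[
\lim_{\delta\to0}\limsup_N\frac1N\log P_{G_N}\big(\|Y^N-\varphi\|_\infty\le\delta\big)\le-I(\varphi)-\frac{\Delta(\varphi)^2}{64(1+c)}.
\]
\item If $A$ is closed, $\bar z\notin A$ and $\inf_AI<\infty$, then, almost surely,
\[
\limsup_N\frac1N\log P_{G_N}(Y^N\in A)<-\inf_AI.
\]
\end{enumerate}
\end{theorem}

We begin with the rigidity property.

\begin{proposition}\label{prop:rigid}
If $I(\varphi)<\infty$ and $\Delta(\varphi)=0$, then $\varphi=\bar z$.
\end{proposition}

\begin{proof}
Write $s=t_\varphi$ and $\psi=1-b-\beta/c\le1$ on $[0,s]$. Multiplying $g_\varphi(w)=e^{-cw}$ by $e^{cw}$ and putting $u=cw$ gives
\begin{equation}\label{eq:laplace}
\int_0^se^{u\psi(t)}dt+\Big(1-\frac uc\Big)\int_0^s\beta(t)e^{ut}dt=1,\qquad 0<u<c.
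\end{equation}
Extend $\beta$ by zero to $\R$, and extend $b$ by $b(y)=\int_{-\infty}^y\beta$, so that $b(+\infty)=1-s$. Let $\Psi(y)=\Leb\{t\in[0,s]:\psi(t)\le y\}$. By Fubini's theorem,
\[
\int_0^se^{u\psi}dt=u\int_\R(s-\Psi(y))e^{uy}dy,\qquad
\int_0^s\beta e^{ut}dt=u\int_\R(1-s-b(y))e^{uy}dy.
\]
Also $1=u\int_{-\infty}^0e^{uy}dy$. Hence \eqref{eq:laplace} becomes
\[
\int_\R\Big(\one_{\{y\ge0\}}-\Psi(y)-b(y)-\frac{\beta(y)}c\Big)e^{uy}dy=0,\qquad0<u<c.
\]
The integral converges absolutely for $\operatorname{Re}u>0$. By uniqueness of the Laplace transform, the bracket vanishes almost everywhere. On $[0,s]$ this says that $\psi=\Psi$ almost everywhere, and therefore
\[
\Psi(y)=\Leb\{t\in[0,s]:\Psi(t)\le y\}\qquad\text{for all }y.
\]
Let $0<y<s$, and recall that $\Psi$ is nondecreasing. If $\Psi(y)>y$, the set on the right lies in $[0,y)$, which is impossible. So $\Psi(y)\le y$. The set then contains $[0,y]$, which forces $\Psi(y)=y$. Thus $\psi(t)=t$ almost everywhere, that is, $\dot\varphi=1+c(1-\varphi)$ on $[0,s]$. This is the equation of the fluid limit.
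\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For the first statement, write $s=t_\varphi$ and $\Delta=\Delta(\varphi)$. By Proposition \ref{prop:rigid}, $\Delta>0$. Fix $w$ attaining the maximum and let
\[
F=\frac1N\sum_v(1-w)^{d_v},\qquad \mathcal G_N=\{|F-e^{-cw}|\le\Delta/4\}.
\]
Changing one edge changes $F$ by at most $2/N$. The edge exposure martingale therefore has increments at most $2/N$ and total conditional variance at most $2c/N$. The inequality of \cite{Freedman} gives
\begin{equation}\label{eq:freedman}
\PP(|F-\EE F|\ge x)\le2\exp\Big(-\frac{Nx^2}{4(1+c)}\Big),\qquad 0<x\le1.
\end{equation}
The same bound holds conditionally on the states of any set of pairs of vertices. Since $\EE F\to e^{-cw}$, almost surely $\mathcal G_N$ holds for all large $N$.

Let $\mathcal F$ record which vertices become active and blocked at each step. Step $k$ examines only the pairs formed by the new active vertex and an unexplored vertex. Given $\mathcal F$, the pairs never examined are independent Bernoulli$(p)$. So the $k$-th active vertex has degree $\zeta_k+\mathrm{Bin}(Z_{k-1}-k+1,p)$, and a vertex blocked at step $k$ has degree $1+\mathrm{Bin}(N-1-k,p)$. It follows that $\EE[F\mid\mathcal F]=F_1+F_2$, with
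\[
F_1=\frac1N\sum_{k\le T}(1-w)^{\zeta_k}(1-pw)^{Z_{k-1}-k+1},\qquad
F_2=\frac{1-w}N\sum_{k\le T}\zeta_k(1-pw)^{N-1-k}.
\]

Fix $0<\varepsilon<\Delta/8$. There is a continuous $f:[0,1]\to\R$ such that
\[
I_f:=\int_0^s\big(f\beta-\lambda(e^f-1)\big)dt\ge I(\varphi)-\varepsilon,\qquad \int_0^s|\lambda e^f-\beta|\,dt\le\varepsilon.
\]
To find it, truncate $\log(\beta/\lambda)$ to $[-M,M]$. As $M\to\infty$, the first integral increases to $I(\varphi)$, and the second tends to zero by dominated convergence. Then approximate the truncation, boundedly and almost everywhere, by continuous functions. Define a probability measure $Q$ by
\[
\frac{dQ}{d\PP}=\prod_{k\le T}\frac{e^{f(k/N)\zeta_k}}{\big(1+p(e^{f(k/N)}-1)\big)^{N-Z_{k-1}-1}}.
\]
Under $Q$, given the previous steps, $\zeta_k$ is binomial with $N-Z_{k-1}-1$ trials and success probability $pe^{f(k/N)}(1+O(p))$. The conditional law of the graph given $\mathcal F$ is unchanged. Let $\hat F_1$ be obtained from $F_1$ by replacing each summand with its $Q$-expectation given the previous steps.

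Let $\mathcal E_\delta=\{\|Y^N-\varphi\|_\infty\le\delta\}$. We write $\approx$ for equality on $\mathcal E_\delta$ up to an error whose deterministic bound vanishes as $N\to\infty$ and then $\delta\to0$. Each step explores at least one vertex and $\dot\varphi\ge1$ on $[0,s]$, so $T/N\approx s$. Consequently, the distribution functions of the measures $N^{-1}\sum_{k\le T}\zeta_k\delta_{k/N}$ and $\beta\one_{[0,s]}dt$ are uniformly close. This gives
\[
\frac1N\log\frac{dQ}{d\PP}\approx I_f,\qquad
\hat F_1\approx\int_0^se^{-w(\lambda e^f+cb)}dt,\qquad
F_2\approx(1-w)\int_0^s\beta e^{-wc(1-t)}dt.
\]
For small $\delta$ and large $N$ we thus have $|\hat F_1+F_2-g_\varphi(w)|\le\Delta/4$ on $\mathcal E_\delta$. On $\mathcal E_\delta\cap\mathcal G_N$, the triangle inequality then forces
\[
|F_1-\hat F_1|\ge\Delta/4\qquad\text{or}\qquad|F-F_1-F_2|\ge\Delta/4.
\]
We bound the $Q$-probability of the first event by Azuma's inequality, and that of the second by the conditional form of \eqref{eq:freedman}. Changing the measure back,
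\[
\PP(\mathcal E_\delta\cap\mathcal G_N)\le4\exp\Big(-N\Big(I(\varphi)-2\varepsilon+\frac{\Delta^2}{64(1+c)}\Big)\Big).
\]
The event $\mathcal G_N$ depends only on the graph. By Markov's inequality and the Borel-Cantelli lemma, almost surely $\one_{\mathcal G_N}P_{G_N}(\mathcal E_\delta)\le N^2\,\PP(\mathcal E_\delta\cap\mathcal G_N)$ for large $N$. Letting $\varepsilon\to0$ along a sequence proves the first statement.

For the second, let $\kappa=\inf_AI$. The set $A\cap\{I\le\kappa+1\}$ is compact. Each of its points is a continuous path, so by the first statement it has a Skorohod-open neighborhood whose quenched probability decays at a rate larger than $\kappa$. Let $O$ be a finite union of such neighborhoods covering the compact set. On the closed set $A\setminus O$ we have $I\ge\kappa+1$. By (A1), Markov's inequality and the Borel-Cantelli lemma, its quenched probability decays at rate at least $\kappa+1$.
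\end{proof}

\subsection{On the size of the independent set}

Let $\alpha(G)$ be the independence number of $G$. By \cite{BGT} and concentration, $\alpha(G_N)/N$ converges almost surely to a constant $\alpha^*(c)$. The components that are paths with two or three vertices show that $T^*<\alpha^*(c)<1$. For $c<e$, \cite{BGJM} use $\Phi(\alpha^*(c))$ to measure the difficulty of finding a maximum independent set. On a typical graph this is always an underestimate.

\begin{corollary}\label{cor:size}
Let $c>0$ and $G_N\sim G(N,c/N)$. For each fixed $s$, almost surely,
\begin{align*}
\limsup_N\frac1N\log P_{G_N}(T_N^*\ge sN)&<-\Phi(s)\qquad\text{if }T^*<s<1,\\
\limsup_N\frac1N\log P_{G_N}(T_N^*\le sN)&<-\Phi(s)\qquad\text{if }0<s<T^*.
\end{align*}
Also, almost surely, $\limsup_N\frac1N\log P_{G_N}(T_N^*=\alpha(G_N))<-\Phi(\alpha^*(c))$.
\end{corollary}

\begin{proof}
For the upper tail take $A_s=\{\varphi:\varphi(t)\le1-s+t\text{ for all }t<s\}$. For the lower tail take $A_s=\{\varphi:\varphi=1\text{ on }[s,1]\}$. In each case $A_s$ is closed, does not contain $\bar z$, and contains $Y^N$ on the tail event. By (A2), $\inf_{A_s}I=\Phi(s)$, so Theorem \ref{thm:gap} applies.

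For the last claim take $s=\alpha^*(c)$, and let $O$ be the open set constructed for $A_s$ in the previous proof. The sets $A_{s'}$ decrease to $A_s$ as $s'\uparrow s$. By compactness, $O$ covers $A_{s'}\cap\{I\le\Phi(s)+1\}$ for some $s'<s$. The same proof shows that $P_{G_N}(T_N^*\ge s'N)$ decays at a rate larger than $\Phi(s)$. Finally, $\alpha(G_N)\ge s'N$ for large $N$.
\end{proof}

\begin{remark}
As $c\to0$, the ratio of the two costs is unbounded. An optimal run must be optimal on every component that is a path with three vertices, which has probability $2/3$. So the quenched cost is at least $\frac12c^2e^{-3c}\log\frac32$.

On the other hand, $\alpha^*(c)=(2W+W^2)/(2c)$ for $c<e$, where $We^W=c$ \citep{KS,JS}. Hence $\alpha^*(c)-T^*\sim c^2/6$ and $1-\alpha^*(c)\sim c/2$. Inserting $\log(1+y)\le y$ and $\log(1-q)\le-q-q^2/2$ in \eqref{eq:Phi} gives, for $s=\alpha^*(c)$,
\[
\Phi(s)\le\frac{\big((e^{cs}-1)/c-1\big)^2}{2(1-s)}\sim\frac{c^3}{36}.
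\]
\end{remark}

\subsection{An example with the same local limit}

Theorem \ref{thm:exact} uses nothing but local convergence. The next result shows that a statement of this generality must be confined to a short interval.

\begin{theorem}\label{thm:example}
For every sufficiently large $c$ there is a sequence of bipartite graphs $G_N$, converging locally to $\TT$, such that for $160c^{-3}<x\le1/(40c)$,
\[
\liminf_N\frac1N\log P_{G_N}\big(T_N^*\ge(T^*+x)N\big)\ge-\frac{80x}{c^2}>-\Phi(T^*+x).
\]
Consequently, for these $c$, Theorem \ref{thm:exact} cannot hold with $\eta>160c^{-3}$.
\end{theorem}

\begin{proof}
Split the vertices into halves $V_+$ and $V_-$, and join each pair in different halves with probability $2c/N$. Fix a typical sequence of these graphs. Together with the signs, it converges locally to $\TT$ with alternating signs and a uniform sign at the root.

Put $\varepsilon=\sqrt{40x/c}\le1/c$. Let $h$ equal $\varepsilon$ on $[0,1/c]$, $-\varepsilon$ on $[1-1/c,1]$, and $0$ in between. Under $Q$, let the labels be independent with density $1\pm h$ on $V_\pm$. The relative entropy of $Q$ with respect to $P_{G_N}$ is at most $N\int h^2=80Nx/c^2$. For the first inequality it is therefore enough to show that the event has $Q$-probability tending to one.

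The densities are at most $2$, so pasts in the limiting tree are still finite. Approximating each $X_v$ by its value in a ball and using Chebyshev's inequality, we see that $T/N\to(a_+(1)+a_-(1))/2$ in $Q$-probability. Here, as in \eqref{eq:a},
\[
a_\pm'=(1\pm h)e^{-ca_\mp},\qquad a_\pm(0)=0.
\]
Set $y=e^{c(a_++a_-)/2}$ and $u=c(a_+-a_-)/2$. Then $y(t)\le e^{ct}$ and
\[
y'=c(\cosh u+h\sinh u),\qquad \Big(\frac{\sinh u}{y}\Big)'=\frac{ch}{y^2}.
\]
On $[0,1-1/c]$ we get $u\ge0$, so $y'\ge c$ and $y\ge ct$. On $[1/c,1-1/c]$ the second equation gives $\sinh u\ge\frac12(1-e^{-2})\varepsilon y\ge0.43\,\varepsilon ct$, and hence $y'\ge c(1+\varepsilon^2c^2t^2/12)$. On the last interval, $y'\ge c\sqrt{1-\varepsilon^2}\ge c(1-\varepsilon^2)$. Integrating, for large $c$,
\[
y(1)\ge(1+c)\Big(1+\frac{\varepsilon^2c^2}{38}\Big),\qquad\text{so}\qquad
\frac{\log y(1)}c\ge T^*+\frac{\varepsilon^2c}{39}>T^*+x.
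\]
This proves the first inequality.

Now take $s=T^*+x$ and $q=x$ in \eqref{eq:Phi}. Use $\log(1+v)\ge v-v^2/2$ for $v\ge0$, and $\log(1-q)\ge-q-q^2$. For large $c$,
\[
\Phi(s)\ge x\Big(\frac{e^{cs}-1}c-1\Big)-x^2\Big(\frac{e^{2cs}}{4c}+1\Big)\ge cx^2-\frac{cx^2}2>\frac{80x}{c^2}.
\]
By Corollary \ref{cor:size}, these bipartite graphs and typical ER graphs cannot have the same rate at $s$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:proof}

\subsection{Tilted measures and outline}

For a finite graph $G=(V,E)$ and $\theta\in\R$, let $\mu_G^\theta$ be the probability measure on labelings with density proportional to $e^{\theta T}$. Then
\[
\Lambda_N(\theta):=\frac1N\log E_{G_N}e^{\theta T}\qquad\text{satisfies}\qquad\Lambda_N'(\theta)=\frac1N\sum_v\mu^\theta_{G_N}(X_v).
\]
The proof has four steps, each stated as a proposition.

\smallskip
\noindent\textbf{Step 1.} \emph{Bound the joint density of the labels under $\mu_G^\theta$.} This shows that long decreasing paths remain rare after tilting.

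\smallskip
\noindent\textbf{Step 2.} \emph{Prove that $\mu_G^\theta$ is local for small $\theta$.} The error depends on the graph, and its mean on $\TT$ decays at any prescribed exponential rate.

\smallskip
\noindent\textbf{Step 3.} \emph{Deduce that $\Lambda_N$ has a twice differentiable limit near $0$.}

\smallskip
\noindent\textbf{Step 4.} \emph{Compute the second derivative at $0$.}

\subsection{Step 1: A density bound uniform in the tilt}

\begin{proposition}\label{prop:density}
For every finite graph, every $\theta\in\R$ and every $A\subset V$, the law of $(U_v)_{v\in A}$ under $\mu_G^\theta$ has density at most $\prod_{v\in A}(d_v+1)$.
\end{proposition}

\begin{proof}
Fix a maximal independent set $\mathcal I$. For $v\notin\mathcal I$, let $\Omega_v$ be the event that $v$ has a neighbor in $\mathcal I$ with a smaller label. For $v\in\mathcal I$, let $\Omega_v$ be the event that $v$ has a smaller label than all its neighbors. In both cases $P_G(\Omega_v)\ge1/(d_v+1)$. By induction along the scan, the output equals $\mathcal I$ exactly on $\Omega=\bigcap_{v\notin\mathcal I}\Omega_v$. The tilt depends only on the output, so $\mu_G^\theta$ is a mixture of the measures $P_G(\,\cdot\mid\Omega)$. It suffices to treat these.

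Let $\Omega'$ be the intersection of the $\Omega_v$ over those $v\notin\mathcal I\cup A$ that have no neighbor in $A\cap\mathcal I$. This event does not depend on the labels in $A$, and
\[
\Omega'\cap\bigcap_{v\in A}\Omega_v\subset\Omega\subset\Omega'.
\]
All these events are decreasing in the labels of $\mathcal I$ and increasing in the other labels. The inequality of \cite{Harris} gives $P_G(\Omega)\ge P_G(\Omega')\prod_{v\in A}(d_v+1)^{-1}$. For an event $\mathcal E$ depending on the labels in $A$, we have $P_G(\mathcal E\cap\Omega)\le P_G(\mathcal E)P_G(\Omega')$. Dividing the two bounds finishes the proof.
\end{proof}

\subsection{Step 2: Locality of the tilted measure}

Fix an integer $L\ge1$ and let $\theta_0=\log(1+1/L!)$. For a vertex $y$, put
\[
\omega(y)=\frac1{L!}\Big(|B_L(y)|+\sum_{\gamma}\prod_{x\in\gamma}(d_x+1)\Big),
\]
where $\gamma$ runs over the paths of length $L$ from $y$. Given an integer $r$, let $n=\lfloor r/(2L+2)\rfloor$ and $j_i=(2L+2)i$. Set $\pi_r(v)=1$ if $n\le3$, and otherwise
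\[
\pi_r(v)=1\wedge\sum_{(x_0,\dots,x_r)}\ \sum_{\substack{\mathcal J\subset\{0,\dots,n-1\}\\|\mathcal J|=n-3}}\ \prod_{i\in\mathcal J}2\big(\omega(x_{j_i})+\omega(x_{j_i+1})\big).
\]
The first sum is over the paths with $x_0=v$. Note that $\pi_r(v)$ depends only on $B_{r+L+1}(v)$, and that it can only decrease when we pass to a subgraph. For $W\subset V$, let $B_r(W)$ be the subgraph induced by the vertices within distance $r$ of $W$.

\begin{proposition}\label{prop:local}
\begin{enumerate}
\item Let $G$ be finite, $|\theta|\le\theta_0$, $r\ge1$ and $|W|\le3$. Suppose that $B_{r+L+1}(v)$ is a tree for each $v\in W$. Then the laws of $(X_v)_{v\in W}$ under $\mu_G^\theta$ and $\mu^\theta_{B_r(W)}$ are within total variation distance $\sum_{v\in W}\pi_r(v)$.
\item For every $K>0$, one can choose $L$ and $C$ so that $\EE\pi_r(o)\le Ce^{-Kr}$ on $\TT$ for all $r\geq 0$.
\end{enumerate}
\end{proposition}

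\begin{proof}
Let $\varepsilon=e^{|\theta|}-1\le1/L!$. Put $\xi_v=X_v$ if $\theta\ge0$, and $\xi_v=1-X_v$ otherwise. Then $e^{\theta T}$ is proportional to $\prod_v(1+\varepsilon\xi_v)$. So $\mu_G^\theta$ is the first marginal of the probability measure $\nu_G$ on pairs $(U,S)$, $S\subset V$, with weight $\varepsilon^{|S|}\prod_{v\in S}\xi_v(U)$. We call the elements of $S$ \emph{marks}. Given $U$, the vertices are marked independently, each with probability at most $\varepsilon$.

Take independent copies $(U,S)\sim\nu_G$ and $(U',S')\sim\nu_{B_r(W)}$. Let $D$ be the union of the pasts of the vertices of $S\cup W$ in the first copy, and define $D'$ likewise in the second. Call an edge of $G$ \emph{open} if it has an endpoint in $D\cup D'$. Let $\mathcal C$ consist of $W$ and the vertices joined to it by open paths.

Fix a vertex set $C$ with $W\subset C\subset B_{r-1}(W)$. The edges touching $C$ are the same in the two graphs. The event $\mathcal C=C$ is equivalent to the following two conditions, in which paths of length zero are allowed.
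\begin{itemize}
\item In neither copy does a decreasing path inside $C$, started from $W$ or from a mark, reach a neighbor of $V\setminus C$. The edges touching these paths connect every vertex of $C$ to $W$.
\item In neither copy does a decreasing path outside $C$, started from a mark, reach a neighbor of $C$.
\end{itemize}
The first condition involves only the two configurations on $C$, and is symmetric in them. The second involves only the configurations outside $C$. On this event, the past of each mark and of each vertex of $W$ stays on its own side of the boundary of $C$. Hence the weights factorize over $C$ and its complement. Exchanging the two configurations on $C$ therefore preserves the event and the measure, and it exchanges the two values of $(X_v)_{v\in W}$. Summing over $C$, the total variation distance is at most the probability that $\mathcal C\not\subset B_{r-1}(W)$.

In that case there is an open path $(x_0,\dots,x_r)$ with $x_0\in W$. We may assume $n>3$. For each $i<n$, some $y_i\in\{x_{j_i},x_{j_i+1}\}$ lies in $D$ or in $D'$. The balls $B_L(y_i)$ are disjoint, since they lie in a tree in which the $y_i$ are more than $2L$ apart. At least $n-3$ of them avoid $W$. Each of these contains a witness in one of the two copies: either a mark, or a decreasing path of length $L$ ending at $y_i$.

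Prescribe these disjoint witnesses. First condition on the labels, and then apply Proposition \ref{prop:density} in each copy. The probability that all the witnesses occur is at most the product of a factor $\varepsilon$ for each mark and a factor $\prod_{x\in\gamma}(d_x+1)/L!$ for each path $\gamma$. A union bound gives the first statement.

For the second, we use the many-to-one formula for Poisson offspring. The mean of a sum over the paths of length $r$ from $o$ equals $c^r$ times the mean of the summand in the following tree: a spine $(x_0,\dots,x_r)$ with an independent copy of $\TT$ rooted at each $x_j$. There, $\omega(x_j)$ depends only on the copies rooted at $x_{j-L},\dots,x_{j+L}$. So the factors with different $i$ are independent.

A path of length $\ell\le L$ from $x_j$ follows the spine in one of at most $2L+1$ ways, and then descends in one of the copies. The mean number of such paths is at most $(2L+1)(1+c)^L$. By the same many-to-one formula, the degrees along the path are independent and dominated by $3+\mathrm{Poisson}(c)$. So $\omega(x_j)$ has mean at most $M^L/L!$, where $M$ depends only on $c$. For $n>3$ we obtain
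\[
\EE\pi_r(o)\le c^r\,2^n\big(4M^L/L!\big)^{n-3}.
\]
Since $(M^L/L!)^{1/(2L+2)}\to0$ as $L\to\infty$, the second statement follows.
\end{proof}

\subsection{Step 3: Convergence and regularity}

Let $\TT_R$ be the ball of radius $R$ around the root of $\TT$, and let $f_R(\theta)=\EE\mu^\theta_{\TT_R}(X_o)$.

\begin{proposition}\label{prop:limit}
If $L$ is large enough, then $f_R$ converges uniformly on $[-\theta_0,\theta_0]$. On this interval, for every sequence converging locally to $\TT$,
\begin{equation}\label{eq:Lambda}
\lim_N\Lambda_N(\theta)=\Lambda(\theta):=\int_0^\theta\lim_Rf_R(t)\,dt.
\end{equation}
The function $\Lambda$ has a Lipschitz second derivative, $\Lambda'(0)=T^*$, and
\begin{equation}\label{eq:second}
\Lambda''(0)=\lim_N\frac1N\,\EE\Var_G(T),\qquad G\sim G(N,c/N).
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:local} with $|W|=1$. In $\TT_R$ it gives $|f_R-f_r|\le\EE\pi_r(o)$ for $R\ge r$. In $G_N$, together with local convergence, it gives $\limsup_N|\Lambda_N'(\theta)-f_r(\theta)|\le\EE\pi_r(o)$. As $0\le\Lambda_N'\le1$, we obtain \eqref{eq:Lambda}.

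The first two derivatives of $f_R$ are sums of joint cumulants $\kappa$ under $\mu_{\TT_R}^\theta$:
\[
f_R'=\EE\sum_v\kappa(X_o,X_v),\qquad f_R''=\EE\sum_{v,v'}\kappa(X_o,X_v,X_{v'}).
\]
Consider one term. Let $W$ be its set of vertices and $\ell$ their largest distance from $o$. Suppose $\ell\ge8$, and put $r=\lfloor\ell/4\rfloor-1$. The set $W$ splits into two nonempty parts at distance at least $\ell/2\ge2r+2$. These parts lie in different components of $B_r(W)$, so the cumulant vanishes under $\mu^\theta_{B_r(W)}$. A cumulant is a polynomial in the moments. By Proposition \ref{prop:local}, the term is therefore at most $C\sum_{v\in W}\pi_r(v)$ in absolute value, where we may compute $\pi_r$ in $\TT$.

The tree $\TT$ satisfies the mass transport principle: $\EE\sum_vh(\TT,o,v)=\EE\sum_vh(\TT,v,o)$ for every nonnegative isomorphism-invariant $h$ \citep{AL}. So the terms with a given $\ell$ contribute at most
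\[
C\,\EE\Big[|B_\ell(o)|^2\sum_{v\in B_\ell(o)}\pi_r(v)\Big]\le C\,\EE\big[\pi_r(o)|B_{2\ell}(o)|^3\big]\le C\big(A_6^{2\ell+1}\,\EE\pi_r(o)\big)^{1/2}.
\]
Choose $K$, and then $L$, so that this is summable in $\ell$. The terms with $\ell<8$ are controlled by \eqref{eq:basic}. Thus $f_R'$ and $f_R''$ are bounded uniformly in $R$ and $|\theta|\le\theta_0$. By the Arzel\`a-Ascoli theorem, $\Lambda''$ exists, is Lipschitz, and is the limit of $f_R'$. By \eqref{eq:a}, $\Lambda'(0)=T^*$.

Finally, $f_R'(0)$ and $N^{-1}\EE\Var_G(T)$ both have the form $\EE\sum_v\Cov(X_o,X_v)$. The covariance is taken over independent labels, in $\TT_R$ and in $G$ respectively. The terms within a fixed distance of $o$ have the same limit in both cases, because pasts in $\TT$ are finite. If $v$ is at distance $\ell$ and $r=\lfloor(\ell-1)/2\rfloor$, the balls $B_r(o)$ and $B_r(v)$ are disjoint. Hence $|\Cov(X_o,X_v)|\le2(\rho_r(o)+\rho_r(v))$. By mass transport in $\TT$ and exchangeability in $G$, distance $\ell$ contributes at most
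\[
4\,\EE\big[|B_\ell(o)|\rho_r(o)\big]\le4\big(A_2^{\ell+1}c^r/r!\big)^{1/2}.
\]
This is summable, uniformly in $R$ and $N$, and \eqref{eq:second} follows.
\end{proof}

\subsection{Step 4: Computation of the quenched variance}

Let $\tau(G)=E_GT$. Then
\begin{equation}\label{eq:total}
\EE\Var_G(T)=\Var(T_N^*)-\Var(\tau(G)).
\end{equation}
We will expand the last variance over the subgraphs of the complete graph, and show that only trees contribute. We first evaluate the sum over trees that arises. For a tree $H$, let $\ell(H)$ be the number of orderings of its vertices in which every initial segment induces a connected subgraph.

\begin{proposition}\label{prop:trees}
Summing over the isomorphism classes of trees with $m\ge1$ edges,
\[
\sum_H\frac{\ell(H)^2}{|\Aut H|}=\prod_{j=1}^m\Big(1+\frac{j(j+1)}2\Big).
\]
\end{proposition}

\begin{proof}
We adapt the argument of \cite{Hoffman} for rooted trees. On formal linear combinations of unrooted trees, let $\langle H,H'\rangle$ be the number of isomorphisms from $H$ to $H'$. Let $\mathsf UH$ be the sum of the trees obtained by attaching a leaf to a vertex of $H$. Let $\mathsf PH$ be the sum of those obtained by deleting a vertex of degree one.

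These operators are adjoint. Indeed, $\langle\mathsf UH,H'\rangle$ and $\langle H,\mathsf PH'\rangle$ both count the pairs formed by a leaf $x$ of $H'$ and an isomorphism from $H$ to $H'-x$. Write $\bullet$ for the one-vertex tree. Then $\ell(H)=\langle\bullet,\mathsf P^mH\rangle=\langle\mathsf U^m\bullet,H\rangle$, so the sum in the statement is $\|\mathsf U^m\bullet\|^2$.

If $H$ has $n\ge2$ vertices, then $\mathsf{PU}H=\mathsf{UP}H+nH$. The term $nH$ comes from deleting the leaf just attached, and in all other terms the two operations commute. For one vertex we have instead $\mathsf{PU}\bullet=2\bullet$. By induction, $\mathsf{PU}^m\bullet=k_m\mathsf U^{m-1}\bullet$, where $k_1=2$ and $k_m=k_{m-1}+m$. Hence $k_m=1+m(m+1)/2$ and $\|\mathsf U^m\bullet\|^2=k_m\|\mathsf U^{m-1}\bullet\|^2$.
\end{proof}

\begin{proposition}\label{prop:variance}
The limit in \eqref{eq:second} is positive and is given by \eqref{eq:sigma}.
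\end{proposition}

\begin{proof}
The components of $G$ are explored independently. Those that are paths with three vertices show that the limit is at least $c^2e^{-3c}/9>0$.

\emph{The annealed variance.} Under $\PP$, the number of active vertices among the first $i$ scanned can be generated as $S_i=S_{i-1}+\one\{V_i\le(1-p)^{S_{i-1}}\}$, with independent uniform $V_i$. Two chains that differ by one and use the same $V_i$ never differ by more. So changing one $V_i$ changes $S_N$ by at most one. By Azuma's inequality, $(T_N^*-\EE T_N^*)^2/N$ is uniformly integrable. Then (A3) gives $\Var(T_N^*)/N\to\sigma^2$.

\emph{Deleting a vertex.} We need the bound $|\tau(G)-\tau(G-u)|\le1$, which follows from the work of \cite{CHK}. Here is a short proof. If $G$ has $n$ vertices, conditioning on the first step in $G$ and in $G-u$ gives
\begin{multline*}
n\big(\tau(G)-\tau(G-u)\big)=1+\tau(G-B_1(u))-\tau(G-u)\\
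+\sum_{v\notin B_1(u)}\big(\tau(G-B_1(v))-\tau(G-B_1(v)-u)\big).
\end{multline*}
By induction on $n$, the right side is at most $1+d_u+(n-1-d_u)=n$ in absolute value.

\emph{The orthogonal expansion.} For a set $H$ of edges of the complete graph, let
\[
\nabla_H\tau(G)=\sum_{H'\subset H}(-1)^{|H\setminus H'|}\,\tau\big((G\setminus H)\cup H'\big).
\]
Define $\nabla_HT$ and $\nabla_HX_v$ in the same way, for fixed labels. Parseval's identity for the independent edge indicators gives
\[
\Var(\tau(G))=\sum_{m\ge1}\mathcal W_m,\qquad \mathcal W_m=\big(p(1-p)\big)^m\sum_{|H|=m}\big(\EE\nabla_HT\big)^2.
\]
Deleting an endpoint shows that $|\nabla_e\tau|\le2$ for every edge $e$. Therefore
\[
\sum_{m\ge1}m\mathcal W_m=p(1-p)\sum_e\EE(\nabla_e\tau)^2\le2cN.
\]
So the limit of $\sum_m\mathcal W_m/N$ can be computed term by term. Fix $m$, and regard $H$ as a graph without isolated vertices.

If $H$ is connected and has a cycle, it has at most $m$ vertices. Since $|\nabla_H\tau|\le2^m$, these graphs contribute $O(1)$ to $\mathcal W_m$.

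Suppose that $H$ has $j\ge2$ components. If $\nabla_HX_v\ne0$, the past of $v$ in $G\cup H$ meets all of them. They can then be ordered so that each one meets $\DD(v)$, or meets $\DD(x)$ for some $x$ in an earlier component, where the pasts are now taken in $G$. By exchangeability, we may place the vertices of $H$ uniformly at random, independently of $G$ and the labels. Placing the components one after another, the event has conditional probability at most $C_m(M/N)^j$, with $M=\max_x|\DD(x)|$. All the moments of $|\DD(x)|$ are bounded, so $\EE M^j=N^{o(1)}$. Summing over $v$ gives $\EE|\nabla_HT|\le N^{1-j+o(1)}$. There are $O(N^{m+j})$ such graphs, so they contribute at most $N^{2-j+o(1)}=o(N)$.

\emph{The contribution of a tree.} Let $H$ be a tree. The variable $\nabla_HX_v$ vanishes unless $v$ is reached from a vertex of $H$ by an increasing path in $G$. By the symmetry $U\mapsto1-U$, the number of such $v$ has bounded moments. So $\nabla_HT$ is uniformly integrable. It is also determined by a neighborhood of $H$ whose radius is tight. The limit of $\EE\nabla_HT$ can thus be computed by attaching an independent copy $\TT^v$ of $\TT$ at each vertex $v$ of $H$.

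Let $\chi_v$ be the indicator that $v$ is active in $\TT^v$ alone. Let $\Gamma_v=T(\TT^v)-T(\TT^v-v)$, understood as the sum of the differences of the indicators. This sum is finite and integrable by the previous paragraph. By \eqref{eq:a}, $\EE[\chi_v\mid U_v=t]=a'(t)=1/(1+ct)$. If $\chi_v=0$, deleting $v$ changes nothing. If $\chi_v=1$, then $v$ blocks its children with larger labels, while those with smaller labels are inactive in any case. Therefore
\[
\Gamma_v=\chi_v\Big(1-\sum_{x\text{ child of }v,\ U_x>U_v}\Gamma_x\Big),
\]
where $\Gamma_x$ refers to the subtree of $x$. Given $U_v$, the two factors are independent by Poisson splitting. So $\gamma(t)=\EE[\Gamma_v\mid U_v=t]$ satisfies $(1+ct)\gamma(t)=1-c\int_t^1\gamma$. Differentiating gives $\gamma'=0$, and hence $\gamma\equiv1/(1+c)$.

Now add the edges of $H'\subset H$. Let $R_v$ be the indicator that $v$ has no active $H'$-neighbor with a smaller label. If $R_v=1$, the algorithm runs on $\TT^v$ as it does alone. If $R_v=0$, it runs as on $\TT^v-v$. Thus $\nabla_HT=\sum_v\Gamma_v\nabla_HR_v$. Moreover,
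\[
R_v=\prod_{x:\ vx\in H,\ U_x<U_v}\big(1-\one_{\{vx\in H'\}}\chi_xR_x\big).
\]
Since $H$ is a tree, iterating this identity gives a multilinear polynomial in the $m$ edge indicators. The coefficient of their product is
\[
\nabla_HR_v=(-1)^m\,\one\{\text{the labels decrease in $H$ away from }v\}\prod_{x\ne v}\chi_x.
\]
List the vertices of $H$ by decreasing label. The indicator equals one exactly when $v$ comes first and every initial segment is connected. Given $U_v=t$, integrating $\prod_{x\ne v}a'(U_x)$ over one such ordering gives $a(t)^m/m!$. We conclude that
\[
\lim_N\EE\nabla_HT=\frac{(-1)^m\ell(H)}{1+c}\int_0^1\frac{a(t)^m}{m!}\,dt.
\]
The complete graph contains $(1+o(1))N^{m+1}/|\Aut H|$ copies of $H$, so
\[
\lim_N\frac{\mathcal W_m}N=\frac{c^m}{(1+c)^2}\Big(\int_0^1\frac{a(t)^m}{m!}\,dt\Big)^2\sum_H\frac{\ell(H)^2}{|\Aut H|}.
\]
Proposition \ref{prop:trees} and \eqref{eq:total} now give \eqref{eq:sigma}.
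\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Propositions \ref{prop:limit} and \ref{prop:variance}, $\Lambda''(0)=\sigma_q^2\in(0,\sigma^2)$. Decrease $\theta_0$ so that $\Lambda''>0$ on $[-\theta_0,\theta_0]$. For $s=\Lambda'(\theta)$ with $|\theta|<\theta_0$, define $J(s)=\theta s-\Lambda(\theta)$. These values of $s$ form an open interval around $T^*$. Since $J'$ is the inverse function of $\Lambda'$, the function $J$ is strictly convex and $J''$ is Lipschitz. Also $J(T^*)=J'(T^*)=0$ and $J''(T^*)=1/\sigma_q^2$, which gives the expansion.

Let $s=\Lambda'(\theta)$ with $0<\theta<\theta_0$. Chernoff's inequality and \eqref{eq:Lambda} give
\[
\limsup_N\frac1N\log P_{G_N}(T_N^*\ge sN)\le-J(s).
\]
For the lower bound take $\theta<\theta'<\theta_0$. Since $\Lambda$ is differentiable at $\theta'$, Chernoff's inequality shows that $T/N\to\Lambda'(\theta')>s$ in $\mu_{G_N}^{\theta'}$-probability. Undoing the tilt,
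\[
\liminf_N\frac1N\log P_{G_N}(T_N^*\ge sN)\ge-J(\Lambda'(\theta')).
\]
Let $\theta'\downarrow\theta$. The lower tail is treated in the same way, with negative tilts.
\end{proof}

\end{document}
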